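# The exact rate at which sub-optimal local minima vanish in one-hidden-layer neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** Soudry and Hoffer (2017) compared two parts of the weight space of a network with one hidden layer of leaky rectifiers. The first consists of the differentiable regions of the loss that contain a local minimum with high classification error. The second consists of those that contain a global minimum. For $N$ Gaussian inputs of dimension $d_0\gg\sqrt N$ and $d_1$ hidden units with $d_0d_1\gg N\log^4N$, they bounded the ratio of the two volumes by $\exp(-cN^{3/4}(d_0d_1)^{1/4})$.

**Results:** We determine the true rate. Let $\kappa=N/d_0$ and $\ell=\log\log(16\kappa)$. With high probability, the ratio is at most $\exp(-c\,d_0d_1\ell)$ for all labelings at once. This requires only $\log^6N\le d_0\le N$ and $d_0d_1\ge CN\log(2\kappa)/\ell$, so a constant number of hidden units suffices when $d_0\propto N$. We also prove a matching lower bound. If $\kappa\to\infty$, $d_0d_1\gg N\log\kappa/\log\log\kappa$, and the error threshold is below $1/2$, then for all but an exponentially small fraction of labelings the ratio equals
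$$(\log\kappa)^{-(1/2+o(1))\,d_0d_1}.$$

## 1 Introduction

**Motivation.** The training loss of a rectifier network has sub-optimal local minima on most datasets (Yun et al., 2019), yet local search usually reaches a low training error. One possible explanation is that these minima are confined to a tiny part of weight space. Soudry and Hoffer (2017) made this quantitative. They split weight space into regions on which the activation pattern is constant, and measured each region by its Gaussian probability, called its *angular volume*. They then compared the regions that contain bad minima with those that contain global minima.

The exponent in their bound grows like the fourth root of the number of parameters. We ask what the exponent really is, and in which range of dimensions the phenomenon occurs.

**Main contributions.** We use the model of Soudry and Hoffer, with $N$ samples, input dimension $d_0$ and hidden width $d_1$. Throughout,
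$$\kappa=N/d_0,\qquad \ell=\log\log(16\kappa).$$
Let $R$ be the angular volume of the regions containing a differentiable local minimum (DLM) with classification error above $\epsilon$, divided by that of the regions containing a global minimum. Our main result, Theorem 7, gives $R\le\exp(-c_\epsilon d_0d_1\ell)$ with high probability under the following assumptions.

**Assumption 1.** The inputs are independent standard Gaussian vectors.

**Assumption 2.** The threshold $\epsilon\in(0,1)$ is fixed, and $N$ is sufficiently large in terms of $\epsilon$.

**Assumption 3.** $\log^6N\le d_0\le N$.

**Assumption 4.** $d_0d_1\ge C_\epsilon N\log(2\kappa)/\ell$ for a sufficiently large constant $C_\epsilon$.

The theorem also shows that this exponent is optimal, and that its leading constant is $1/2$.

| | Soudry and Hoffer | Theorem 7 |
|---|---|---|
| Lower bound on $-\log R$ | $c_\epsilon N^{3/4}(d_0d_1)^{1/4}$ | $c_\epsilon d_0d_1\ell$ |
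| Matching bound | none | $-\log R\sim\frac12d_0d_1\ell$ |
| Input dimension | $d_0\gg\sqrt N$ | $d_0\ge\log^6N$ |
| Parameters | $d_0d_1\gg N\log^4N$ | $d_0d_1\ge C_\epsilon N\log(2\kappa)/\ell$ |
| Failure probability | about $d_0^{-1/2}$ | $\exp(-c_\epsilon d_0)$ |

**Plausibility of assumptions.** Assumptions 1 and 2 are inherited from the original theorem. The upper bound assumes nothing about the labels, which may be chosen adversarially after the inputs are drawn. Assumption 3 allows the sample size to be any polynomial in the dimension, and much larger.

Some form of Assumption 4 is necessary. Given the directions of the inputs $x_n$, the outputs at the normalized inputs lie in finitely many subspaces of dimension at most $d_0d_1$. Fitting the all-ones labeling requires the output $(1/\|x_n\|)_n$, which has a density. So if $d_0d_1<N$, this labeling almost surely cannot be fitted exactly. For bounded $\kappa$, Assumption 4 is therefore optimal up to its constant.

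**Previous work.** The closest result is that of Soudry and Hoffer (2017), and we know of no later improvement of their bound on $R$. Karhadkar et al. (2024) show, by count and by volume, that most regions have a Jacobian of full rank and hence no bad DLM. For one-dimensional inputs they also count the regions that contain global minima. Montanari and Zhong (2022) prove that the tangent kernel at a random point is invertible once $d_0d_1\ge N\,\mathrm{polylog}$. Becchetti et al. (2026) prove full rank of the hidden layer at widths of order at least $N$. Boursier et al. (2026) count regions for the regularized loss at far larger widths.

Bounds on the probability of full rank cannot reach the rate proved here. For the ReLU, the first sample activates no neuron with probability $2^{-d_1}$, and then the rank is deficient.

From Soudry and Hoffer we take the first-order condition in Lemma 1 and the generic rank inequality (P2) below, for which we give a short proof. We also use their four-neurons-per-block interpolation scheme, which adapts Baum (1988). Other borrowed ideas are credited where they appear. The main new step is Theorem 3, a sharp anti-concentration bound for a single neuron that holds uniformly over residual vectors.

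## 2 Preliminaries and notation

**Model.** The inputs form the matrix $\mathbf X=[x_1,\dots,x_N]\in\mathbb R^{d_0\times N}$, and the labels are $\mathbf y\in\{0,1\}^N$. The weights are $\mathbf W\in\mathbb R^{d_1\times d_0}$, with rows $w_i$, and $\mathbf z\in\mathbb R^{d_1}$. Fix $\rho\ne1$. Let $a(u)=1$ for $u>0$ and $a(u)=\rho$ for $u<0$, and let $f(u)=u\,a(u)$, with $f(0)=0$. The residual and the loss are
$$\mathbf e=\mathbf y-f(\mathbf W\mathbf X)^\top\mathbf z,\qquad \mathrm{MSE}=\|\mathbf e\|^2/N .$$
A sample is assigned to class $1$ when its output exceeds $1/2$. The mean classification error (MCE) is the fraction of misclassified samples. A misclassified sample has a nonzero residual.

**Additional notation.** Logarithms are natural unless a base is shown. The symbols $c,C$ denote positive absolute constants, and $c_\epsilon,C_\epsilon$ denote positive constants depending only on $\epsilon$. Their values may change between occurrences. For $T\subset[N]=\{1,\dots,N\}$, the matrix $\mathbf X_T$ consists of the columns indexed by $T$, and $\mathbb R^T$ is the space of vectors supported in $T$.

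*With high probability* means on an event for $\mathbf X$ of probability at least $1-\exp(-c_\epsilon d_0)$. This event never depends on $\mathbf y$ or $d_1$.

## 3 Basic properties of differentiable local minima

**Differentiable regions of the MSE.** The hyperplanes $x_n^\perp$ cut $\mathbb R^{d_0}$ into open convex cones, which we call *cells*. A *differentiable region* is a product of $d_1$ cells, one for each row of $\mathbf W$. A DLM is a local minimum $(\mathbf W,\mathbf z)$ of the MSE with $\mathbf W$ in a differentiable region. We then say that the region contains the DLM.

For $w$ in a cell $\mathcal C$, define the subspace
$$F(w)=F(\mathcal C)=\big\{\big(a(w^\top x_n)\,u^\top x_n\big)_{n\le N}:u\in\mathbb R^{d_0}\big\}\subset\mathbb R^N .$$

**Lemma 1.** *Let $\mathbf W$ lie in a differentiable region. Then $(\mathbf W,\mathbf z)$ is a DLM if and only if $\mathbf e\perp F(w_i)$ for every $i$.*

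A region need not contain any DLM. The next lemma produces regions that do. It rests on the cone decomposition of Mishkin et al. (2022).

**Lemma 2.** *Consider a region in which $k$ disjoint pairs of rows lie in cells $\mathcal C_1,\dots,\mathcal C_k$, with both rows of pair $j$ in $\mathcal C_j$. Put $F=\sum_jF(\mathcal C_j)$, and suppose $F(w_i)\subset F$ for every other row. Then the region contains a DLM whose output is the orthogonal projection of $\mathbf y$ onto $F$.*

**Angular volume.** The *angular volume* $\mathcal V$ of a cone, in $\mathbb R^{d_0}$ or in $\mathbb R^{d_1\times d_0}$, is its standard Gaussian measure.

## 4 Main results

Let $\mathcal L_\epsilon$ be the union of the regions that contain a DLM with $\mathrm{MCE}>\epsilon$. Let $\mathcal G$ be the union of those that contain a point with $\mathrm{MSE}=0$. The theorems remain true if $\mathcal G$ is enlarged to include every region containing a DLM with $\mathrm{MCE}=0$.

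**Angular volume of sub-optimal DLMs.** For $\mathbf e\in\mathbb R^N$, let $Z(\mathbf e)$ be the union of the cells $\mathcal C$ with $\mathbf e\perp F(\mathcal C)$. By Lemma 1, every neuron of a DLM with residual $\mathbf e$ lies in $Z(\mathbf e)$.

**Theorem 3.** *Under Assumptions 1–3, with high probability, every $\mathbf e\in\mathbb R^N$ with at least $\epsilon N$ nonzero entries satisfies*
$$\mathcal V(Z(\mathbf e))\le\exp(-\lambda d_0),\qquad\text{where }\ \lambda=\max\{c_\epsilon,\ \ell/2-C_\epsilon\}.$$

*Proof idea:* Keep only the hyperplanes indexed by the support of $\mathbf e$. Points with unusually few of these hyperplanes nearby have volume at most $(C_\epsilon/\log\kappa)^{d_0/2}$. Near most other points, the number of hyperplanes grows regularly with the distance. A counting argument shows that $Z(\mathbf e)$ fills only a small part of such neighborhoods.

**Corollary 4.** *Under Assumptions 1–3, with high probability, for all $\mathbf y$ and $d_1$,*
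$$\mathcal V(\mathcal L_\epsilon)\le2^{N+d_1}\exp\big(-\lambda(d_0d_1-N)\big).$$

The rate $\ell/2$ is attained by actual local minima.

**Theorem 5.** *Suppose Assumptions 1–3 hold, $\epsilon<1/2$ and $\kappa\ge C_\epsilon$. With high probability, for all but a fraction $\exp(-c_\epsilon N)$ of the labelings and for all $d_1\ge\kappa$,*
$$\mathcal V(\mathcal L_\epsilon)\ge\exp\big(-\tfrac12d_0d_1\ell-C_\epsilon d_0d_1-CN\log(2\kappa)\big).$$

*Proof idea:* A few neurons fit the samples in a slab around one hyperplane. The remaining neurons need only agree with that hyperplane outside the slab. Each does so with probability about $(\log\kappa)^{-d_0/2}$.

Some labelings must be excluded, since $\mathcal L_\epsilon$ is empty for $\mathbf y=0$.

**Angular volume of global minima.**

**Theorem 6.** *Under Assumptions 1–3, with high probability, for all $\mathbf y$ and all $d_1\ge16\kappa$,*
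$$\mathcal V(\mathcal G)\ge\exp\big(-CN\log(2\kappa)\big).$$

*Proof idea:* We split the samples into blocks. For each block we find two large cells whose signs differ exactly on that block. Bang's lemma supplies a margin of order $1/\kappa$, which replaces the factor $\log N$ in the earlier estimate by $\log(2\kappa)$.

**Main result: angular volume ratio.**

**Theorem 7.** *Suppose Assumptions 1–3 hold, and let $R=\mathcal V(\mathcal L_\epsilon)/\mathcal V(\mathcal G)$. With high probability, the following hold for all $d_1\ge16\kappa$.*

1. *If $d_1$ satisfies Assumption 4, then $R\le\exp(-c_\epsilon d_0d_1\ell)$ for every labeling.*
2. *For every labeling,*
$$\log R\le-\tfrac12d_0d_1\ell+C_\epsilon\big(d_0d_1+N\log(2\kappa)\big).$$
3. *If $\epsilon<1/2$ and $\kappa\ge C_\epsilon$, then for all but a fraction $\exp(-c_\epsilon N)$ of the labelings,*
$$\log R\ge-\tfrac12d_0d_1\ell-C_\epsilon\big(d_0d_1+N\log(2\kappa)\big).$$

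*In particular, if $\epsilon<1/2$, $\kappa\to\infty$ and $d_0d_1\ell/(N\log\kappa)\to\infty$, then the labelings in part 3 satisfy*
$$R=(\log\kappa)^{-(1/2+o(1))\,d_0d_1}.$$

## 5 Discussion

**Origin of the double logarithm.** The minima in Theorem 5 do not require all neurons to share a cell. Most neurons only need to share their signs on the samples that are far from one hyperplane. Theorem 3 shows that, to leading order in the exponent, no other mechanism produces more volume.

**Over-parameterization.** For large $\kappa$, Corollary 4 already makes $\mathcal V(\mathcal L_\epsilon)$ exponentially small when $d_0d_1\ge(1+\eta)N$, for any fixed $\eta>0$. The extra factor in Assumption 4 comes from the denominator of $R$. We have not proved that this factor is necessary when $\kappa\to\infty$.

**Limitations.** Like the original theorem, our results concern differentiable minima and the volumes of their regions. They do not cover minima on region boundaries, and they do not prove convergence of a training algorithm.

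## References

- W. Banaszczyk (1993). New bounds in some transference theorems in the geometry of numbers. *Math. Ann.* 296.
- T. Bang (1951). A solution of the "plank problem". *Proc. Amer. Math. Soc.* 2.
- E. Baum (1988). On the capabilities of multilayer perceptrons. *J. Complexity* 4.
- L. Becchetti, M. Russo, R. Skorupinski (2026). Dimension-free rank lifting from random hyperplane arrangements. arXiv:2609.39855.
- S. Boucheron, O. Bousquet, G. Lugosi (2005). Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.* 9.
- E. Boursier, M. Bowditch, M. Englert, R. Lazić (2026). Favorability of loss landscape with regularization requires both large overparametrization and initialization. *TMLR*; arXiv:2505.22578.
- R. Dudley (1978). Central limit theorems for empirical measures. *Ann. Probab.* 6.
- E. Gluskin (1989). Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. *Math. USSR Sb.* 64.
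- D. Karger (1993). Global min-cuts in RNC, and other ramifications of a simple min-cut algorithm. *SODA*.
- K. Karhadkar, M. Murray, H. Tseran, G. Montúfar (2024). Mildly overparameterized ReLU networks have a favorable loss landscape. *TMLR*; arXiv:2305.19510.
- S. Khanna, A. Putterman, M. Sudan (2024). Code sparsification and its applications. *SODA*.
- B. Klartag, O. Regev (2011). Quantum one-way communication can be exponentially stronger than classical communication. *STOC*.
- A. Mishkin, A. Sahiner, M. Pilanci (2022). Fast convex optimization for two-layer ReLU networks: equivalent model classes and cone decompositions. *ICML*.
- A. Montanari, Y. Zhong (2022). The interpolation phase transition in neural networks: memorization and generalization under lazy training. *Ann. Statist.* 50.
- A. Odlyzko (1988). On subspaces spanned by random selections of ±1 vectors. *J. Combin. Theory A* 47.
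- R. Schapire, Y. Freund, P. Bartlett, W. S. Lee (1998). Boosting the margin. *Ann. Statist.* 26.
- Z. Šidák (1967). Rectangular confidence regions for the means of multivariate normal distributions. *JASA* 62.
- D. Soudry, E. Hoffer (2017). Exponentially vanishing sub-optimal local minima in multilayer neural networks. arXiv:1702.05777.
- S. Stein (1956). The symmetry function in a convex body. *Pacific J. Math.* 6.
- C. Yun, S. Sra, A. Jadbabaie (2019). Small nonlinearities in activation functions create bad local minima in neural networks. *ICLR*.

# Supplementary information – Appendix

Part I derives the results above from several technical lemmas. Part II proves those lemmas.

## Extended preliminaries

Assumptions 1–3 are in force, and we write $d=d_0$. Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$. Let $B$ be the unit ball, and let $\mu$ be Lebesgue measure scaled so that $\mu(B)=1$. A cone $\mathcal K$ has $\mathcal V(\mathcal K)=\mu(\mathcal K\cap B)$. Hence
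$$u\in B,\quad H\subset B,\quad u+H\subset\mathcal K\quad\Longrightarrow\quad\mathcal V(\mathcal K)\ge2^{-d}\mu(H).\tag{1}$$
The Lebesgue volume $\omega_d$ of $B$ satisfies $(2/\sqrt d)^d\le\omega_d\le(2\pi e/d)^{d/2}$ and $\omega_d\ge2\omega_{d-1}/d$. By the last inequality, for $u\neq0$,
$$\mu\{w\in B:\operatorname{dist}(w,\mathbb Ru)<\theta\}\le d\,\theta^{d-1}.\tag{2}$$

We use standard binomial, chi-square and Gaussian concentration bounds, together with three known facts.

**Fact A** (Šidák, 1967). A centered Gaussian vector $(g_n)$ satisfies $\mathbb P(\forall n:|g_n|<t)\ge\prod_n\mathbb P(|g_n|<t)$.

**Fact B** (Dudley, 1978, with Sauer's lemma). Let $F\subset\mathbb R^m$ be a subspace of dimension at most $k$, where $1\le k\le m$, and fix $s\in\mathbb R$. There are at most $(em/k)^k$ sets of the form $\{j:v_j>s\}$ with $v\in F$. In particular, there are at most $(e\kappa)^d$ cells.

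**Fact C** (Vapnik–Chervonenkis; see Boucheron et al., 2005, Theorem 5.1). Suppose a class of sets has at most $\Pi$ traces on any $2N$ points. With probability at least $1-\delta$, every set $U$ in the class contains at most $2N\gamma(U)+C\log(4\Pi/\delta)$ of the inputs.

A *slab* is a set $\{x:|w^\top x|\le t\}$ with $t>0$. A set has *order $M$* if it consists of the points that lie in at least $k$ of the slabs $A_1,\dots,A_j$ and in none of the slabs $A_{j+1},\dots,A_M$, for some $0\le k\le j\le M$. The *support* of a subspace of $\mathbb R^N$ is the union of the supports of its vectors.

**Lemma 8.** *With high probability the following hold.*

- **(P1)** *Any $d$ inputs are linearly independent, $d/2\le\|x_n\|^2\le2d$ for all $n$, and $\|\mathbf X\|_{\rm op}\le3\sqrt N$.*
- **(P2)** *Let $\Lambda\subset\mathbb R^N$ be spanned by vectors with entries in $\{0,\pm1,\rho\}$, and let $T$ be its support. Suppose some $\mathbf e$ has no zero entry on $T$ and satisfies $\sum_nb_ne_nx_n=0$ for all $b\in\Lambda$. Then $|T|\ge d\dim\Lambda$.*
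- **(P3)** *If $|T|\ge d$ and $t\ge N^{-2}$, then $\mu\{h\in B:|h^\top x_n|\le t\ \ \forall n\in T\}\le(4t)^d$.*
- **(P4)** *For every $M\ge1$, every set $U$ of order $M$ contains at most $2N\gamma(U)+CMd\log(2\kappa)$ inputs.*

Except when proving Lemma 8 and the last assertion of Lemma 13, we fix $\mathbf X$ satisfying (P1)–(P4).

**Lemma 9.** *For $0<\tau\le1$, the set $H_\tau=\{h\in B:|h^\top x_n|<\tau\ \ \forall n\}$ satisfies*
$$\mu(H_\tau)\ge\big(c\tau/\sqrt{\log(2\kappa)}\big)^d.$$

# Part I. Proofs of the main results

## A. First-order condition: proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Let $(\mathbf W,\mathbf z)$ be a DLM. If $z_i\ne0$, the vanishing of the gradient in $w_i$ gives $\mathbf e\perp F(w_i)$.

If $z_i=0$, replacing $w_i$ by a nearby $w$ leaves the residual unchanged, so the new point is also a local minimum. Its derivative in $z_i$ vanishes, which gives $\sum_ne_na(w_i^\top x_n)w^\top x_n=0$. This holds for an open set of $w$, so again $\mathbf e\perp F(w_i)$.

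Conversely, every output attainable in the region lies in $\sum_iF(w_i)$. If $\mathbf e$ is orthogonal to this space, the current output is its closest point to $\mathbf y$. The region is open, so $(\mathbf W,\mathbf z)$ is a DLM. ∎

*Proof of Lemma 2.* Each $\mathcal C_j$ is a nonempty open cone, so $\mathcal C_j-\mathcal C_j=\mathbb R^d$. Two neurons in $\mathcal C_j$ with output weights $1$ and $-1$ can therefore produce any vector in $F(\mathcal C_j)$. Use the pairs to produce the projection of $\mathbf y$ onto $F$, and set all other output weights to zero. Then $\mathbf e\perp F$, and Lemma 1 applies. ∎

## B. Sub-optimal minima: proofs of Theorem 3 and Corollary 4

Fix $\mathbf e$ with support $S$, where $|S|\ge\epsilon N$. If $w^\top x_n\ne0$ for all $n\in S$, the *pattern* of $w$ is the vector $b$ with $b_n=a(w^\top x_n)$ on $S$ and $b_n=0$ elsewhere. A cell belongs to $Z(\mathbf e)$ exactly when its pattern satisfies
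$$\sum_nb_ne_nx_n=0.\tag{3}$$
Let $\mathcal P$ be the set of patterns occurring in $Z(\mathbf e)$. Define
$$n_w(t)=\#\{n\in S:|w^\top x_n|\le t\},\qquad t_0=\kappa^{-2/3},\qquad L=\lceil\log_2N\rceil,\qquad J=d\log^5N .$$
We use three lemmas, proved in Part II.

**Lemma 10.** *The span of $\mathcal P$ has dimension at most $\kappa$, and $|\mathcal P|\le2^\kappa$. At most $e^{3d}$ members of $\mathcal P$ lie within Hamming distance $J$ of any given vector.*

**Lemma 11.** *If $\kappa\ge\kappa_0(\epsilon)$, then $\mu\{w\in B:n_w(t_0)<d\}\le(C_\epsilon/\log\kappa)^{d/2}$.*

**Lemma 12.** *If $\kappa>d$ and $0<t\le t_0$, then*
$$\mu\{w\in B:n_w(t/2)<d,\ n_w(Lt)>J\}\le(2/\log N)^d.$$

*Proof of Theorem 3.* Let $K_b$ be the set of points of $B$ with pattern $b$. These sets are convex and disjoint, and $\mathcal V(Z(\mathbf e))=\sum_{b\in\mathcal P}\mu(K_b)$. In Steps 1–3 we assume $\kappa\ge\kappa_0$.

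**Step 1: an exceptional set.** Let $\mathcal T$ consist of the numbers $t_02^{-j}$, $j\ge0$, that are at least $N^{-2}$. It has $O(\log N)$ elements, and its least element satisfies $t_{\min}<2N^{-2}$.

Let $\Omega\subset B$ be the set in Lemma 11. If $\kappa>d$, add to $\Omega$ the sets in Lemma 12 for all $t\in\mathcal T$, as well as $\{w\in B:n_w(t_{\min})\ge d\}$. By (P3) and a union bound, this last set has measure at most $N^d(8N^{-2})^d$. In both cases,
$$\mu(\Omega)\le(C_\epsilon/\log\kappa)^{d/2}.\tag{4}$$
For $w\in B\setminus\Omega$, let $t(w)$ be the least $t\in\mathcal T$ with $n_w(t)\ge d$. Let $t_b$ be the maximum of $t(w)$ over $K_b\setminus\Omega$, with $t_b=0$ if that set is empty.

**Step 2: the volume of one piece.** We use the midpoint identity for convex sets (compare Stein, 1956). Writing two points of $K_b$ as $w+h$ and $w-h$ gives
$$\mu(K_b)^2=2^d\int_{K_b}\mu\{h:w\pm h\in K_b\}\,d\mu(w).$$
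The integrand is always at most $\mu(K_b)$. Moreover, $w\pm h\in K_b$ implies $h\in B$ and $|h^\top x_n|<|w^\top x_n|$ for all $n\in S$. So for $w\notin\Omega$, property (P3) bounds the integrand by $(4t_b)^d$. It follows that
$$\mu(K_b)\le2^d\mu(K_b\cap\Omega)+(8t_b)^d.$$
Summing over the patterns,
$$\mathcal V(Z(\mathbf e))\le2^d\mu(\Omega)+8^d\sum_{b\in\mathcal P}t_b^d.\tag{5}$$

**Step 3: the sum over patterns.** If $\kappa\le d$, Lemma 10 gives $\sum_bt_b^d\le(2\kappa^{-2/3})^d$.

Now let $\kappa>d$. Then $\kappa>\sqrt N$, so $Lt_0\le1$. For each $b\in\mathcal P$ with $t_b>0$, choose $w_b\in K_b\setminus\Omega$ with $t(w_b)=t_b$. The definition of $\Omega$ gives $t_b>t_{\min}$. Hence $n_{w_b}(t_b/2)<d$, and therefore $n_{w_b}(Lt_b)\le J$.

Thus almost every point of $w_b+H_{Lt_b}$ has a pattern within Hamming distance $J$ of $b$. These sets lie in $2B$, and by Lemma 10 almost every point belongs to at most $e^{3d}$ of them. Lemma 9 yields
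$$\sum_b\big(cLt_b/\sqrt{\log(2\kappa)}\big)^d\le2^de^{3d}.$$
Since $L\ge\log\kappa$, in both cases we have $\sum_bt_b^d\le(C/\log\kappa)^{d/2}$. By (4) and (5),
$$\mathcal V(Z(\mathbf e))\le\exp\big(-(\ell/2-C_\epsilon)d\big).$$
Increase $\kappa_0$ so that $\ell/2-C_\epsilon\ge1$ for all $\kappa\ge\kappa_0$. This proves the theorem in that range.

**Step 4: bounded $\kappa$.** Let $\kappa<\kappa_0$. Fix a pattern $b$, corresponding to signs $\sigma_n\in\{\pm1\}$ on $S$. The function
$$\psi(w)=\sum_{n\in S}\max(0,-\sigma_nw^\top x_n)$$
vanishes at every point with this pattern. By (P1), its Gaussian mean is at least $|S|\sqrt{d/4\pi}$, and its Lipschitz constant is at most $3\sqrt{|S|N}$. Gaussian concentration gives $\mu(K_b)\le\exp(-\epsilon d/72\pi)$.

By Lemma 10, $\mathcal V(Z(\mathbf e))\le2^{\kappa_0}\exp(-\epsilon d/72\pi)\le\exp(-c_\epsilon d)$ for large $N$. Taking $c_\epsilon\le1$ and $C_\epsilon\ge\frac12\log\log(16\kappa_0)$ in the definition of $\lambda$ completes the proof. ∎

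*Proof of Corollary 4.* The bound is trivial if $d_1<\kappa$, so assume $d_1\ge\kappa$. Let $\mathbf W\in\mathcal L_\epsilon$. By Lemmas 1 and 10 there are $S\subset[N]$ with $|S|\ge\epsilon N$ and $I\subset[d_1]$ with $|I|=\lfloor\kappa\rfloor$ such that:

- (a) some vector with support exactly $S$ is orthogonal to $F(w_i)$ for all $i\in I$;
- (b) the patterns on $S$ of the rows in $I$ span the patterns of all rows.

Fix $(S,I)$, draw a standard Gaussian $\mathbf W$, and condition on the cells of the rows in $I$. If (a) holds, choose a vector $\mathbf e'$ witnessing it, as a function of these cells. Equation (3) is linear in $b$, so (b) forces all other rows into $Z(\mathbf e')$. By independence and Theorem 3, this has probability at most $\exp(-\lambda d(d_1-\kappa))$. There are at most $2^{N+d_1}$ pairs $(S,I)$. ∎

## C. Construction of minima: proofs of Theorems 5 and 6

Call a nonempty $T\subset[N]$ *separated* if $|T|\le d/2$ and every $x_n$ with $n\notin T$ is at distance at least $\sqrt d/2$ from the span of $\mathbf X_T$. The *blocks* of a set $T_*\subset[N]$ are its consecutive groups of $\lfloor d/2\rfloor$ indices, where the last group may be smaller. There are at most $3|T_*|/d+1$ of them.

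**Lemma 13.** *If $T$ is separated, there are cells $\mathcal C^+,\mathcal C^-$ with*
$$\mathcal V(\mathcal C^\pm)\ge(2\kappa)^{-Cd},\qquad F(\mathcal C^+)+F(\mathcal C^-)\supset\mathbb R^T.$$
*If $T_*$ is a function of the first row of $\mathbf X$, then with high probability all its blocks are separated.*

*Proof of Theorem 5.* Choose $\tau=\tau(\epsilon)\in(0,1/18]$ with $9\tau\log(e/9\tau)\le(1/2-\epsilon)^2$, and assume $\kappa\ge1/\tau$. Let $u$ be the first coordinate vector, and put
$$T_*=\{n:|u^\top x_n|\le\tau\}.$$
Each index belongs to $T_*$ with probability at most $0.8\tau$. So, with high probability, $|T_*|\le\tau N$ and all blocks of $T_*$ are separated.

Let $\mathcal K$ be the cone of vectors $w$ such that $w^\top x_n$ and $u^\top x_n$ have the same sign for all $n\notin T_*$. It contains $u+H_\tau$. By (1) and Lemma 9,
$$\mathcal V(\mathcal K)\ge(c\tau)^d\exp(-d\ell/2).$$
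Up to a null set, $\mathcal K$ is a union of cells. By Fact B it contains a cell $\mathcal C_0$ with $\mathcal V(\mathcal C_0)\ge(e\kappa)^{-d}\mathcal V(\mathcal K)$.

List $\mathcal C_0$ together with the two cells that Lemma 13 gives for each block. The list has length $k\le6\tau\kappa+3\le9\tau\kappa$, so $2k\le\kappa\le d_1$. Let $F$ be the sum of the subspaces of the listed cells. Then $\dim F\le9\tau N$. Every cell $\mathcal C\subset\mathcal K$ has the same signs as $\mathcal C_0$ outside $T_*$, so
$$F(\mathcal C)\subset F(\mathcal C_0)+\mathbb R^{T_*}\subset F.$$

Require the first $2k$ rows of $\mathbf W$ to lie in the listed cells, two per cell, and the remaining rows to lie in $\mathcal K$. This event has probability at least
$$\mathcal V(\mathcal K)^{d_1}(2\kappa)^{-CN},$$
which is at least the claimed bound. By Lemma 2, every such region contains a DLM whose output is the projection of $\mathbf y$ onto $F$.

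It remains to bound the error of this DLM. The space $F$ does not depend on $\mathbf y$ or $d_1$. By Fact B, its vectors give at most $(e/9\tau)^{9\tau N}$ classifications. By Hoeffding's inequality, each classification has error at most $\epsilon$ on at most a fraction $\exp(-2(1/2-\epsilon)^2N)$ of the labelings. So the DLM has $\mathrm{MCE}>\epsilon$ for all but a fraction $\exp(-(1/2-\epsilon)^2N)$ of them. ∎

*Proof of Theorem 6.* Apply Lemma 13 to the at most $4\kappa$ blocks of $T_*=[N]$. Assign two rows of $\mathbf W$ to each resulting cell, using at most $16\kappa$ rows. The subspaces of these cells sum to $\mathbb R^N$. By Lemma 2, every region consistent with the assignment contains a point of zero loss. The assignment has probability at least $(2\kappa)^{-16C\kappa d}=(2\kappa)^{-16CN}$. ∎

## D. Volume ratio: proof of Theorem 7

We have $\lambda\le1+\ell\le C\log(2\kappa)$. Corollary 4 and Theorem 6 therefore give
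$$\log R\le-\lambda d_0d_1+d_1\log2+CN\log(2\kappa).$$
Part 2 follows from $\lambda\ge\ell/2-C_\epsilon$.

Considering the cases $\ell\ge4C_\epsilon$ and $\ell<4C_\epsilon$ shows that $\lambda\ge c'_\epsilon\ell$ for some $c'_\epsilon>0$. For large $N$ and under Assumption 4, each of the last two terms above is then at most $\lambda d_0d_1/4$. This proves part 1.

Part 3 follows from Theorem 5 and $0<\mathcal V(\mathcal G)\le1$. Under the hypotheses of the final assertion, the error terms in parts 2 and 3 are $o(d_0d_1\ell)$, and $\ell\sim\log\log\kappa$. ∎

# Part II. Proofs of technical results

## E. Properties of Gaussian inputs

### E.1 Proof of Lemma 8

**(P1)** follows from the standard tail bounds for chi-square variables and Gaussian matrix norms, since $d\ge\log^6N$.

**(P2).** There are finitely many subspaces $\Lambda$. Fix one of dimension $r$ with $|T|<dr$. If $\mathbf e$ exists, then $Y=\mathbf X_T\operatorname{diag}(\mathbf e_T)$ annihilates $\Lambda$. Such matrices $Y$ form a space of dimension $d(|T|-r)$. Thus $\mathbf X_T$ lies in the image of the smooth map
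$$(Y,\mathbf e_T)\mapsto Y\operatorname{diag}(\mathbf e_T)^{-1}.$$
The domain has dimension $d(|T|-r)+|T|<d|T|$, so the image has measure zero.

**(P3).** Put $s=\lceil2\log N\rceil$, $k=4s$ and $p=d-k$. For a fixed set $T$ of size $p$, Gram–Schmidt shows that $D_T=\det(\mathbf X_T^\top\mathbf X_T)$ is a product of independent $\chi_j^2$ variables, $k<j\le d$. For these $j$,
$$\mathbb E(\chi_j^2)^{-s}=\prod_{i=1}^s(j-2i)^{-1}\le(2/j)^s.$$
Also $\prod_{j=k+1}^dj\ge(d!)^{p/d}\ge(d/e)^p$. Hence $\mathbb ED_T^{-s}\le(2e/d)^{sp}$, and Markov's inequality gives
$$\mathbb P\big(D_T\le(d/2e^2)^p\big)\le e^{-sp}\le N^{-2p}.$$
With probability at least $1-N^{-p}$, we therefore have $D_T>(d/2e^2)^p$ for all $T$ of size $p$.

On this event, keep any $p$ of the constraints in (P3), indexed by a set $T'$. The set in question lies in the product of a parallelepiped in the span of $\mathbf X_{T'}$ and a $k$-dimensional unit ball. Its measure is at most
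$$\frac{(2t)^pD_{T'}^{-1/2}\,2^k}{\omega_d}\le(\sqrt2\,e\,t)^pd^{k/2}\le(\sqrt2\,e\,t)^dN^{3k}\le(4t)^d.$$
Here we used $t\ge N^{-2}$, $\sqrt2\,e<4$ and $k\log N=o(d)$.

**(P4).** By Fact B, slabs have at most $(2e\kappa)^{2d}$ traces on $2N$ points. Sets of order $M$ therefore have at most $(M+1)^2(2e\kappa)^{2Md}$ traces. Apply Fact C with $\delta=e^{-Md}$, and take a union bound over $M\ge1$. ∎

### E.2 Proof of Lemma 9

This is the argument of Gluskin (1989). Let $g\sim\mathcal N(0,s^2I)$ with $s=\tau/(4\sqrt{d\log(2\kappa)})$. By (P1),
$$\mathbb P(|g^\top x_n|\ge\tau)\le2(2\kappa)^{-4}\le1/(2\kappa).$$
By Fact A, all $N$ constraints hold with probability at least $(1-1/(2\kappa))^N\ge e^{-d}$. Since $1/s\ge3\sqrt d$, we also have $\mathbb P(\|g\|>1)\le e^{-2d}$. Hence $\mathbb P(g\in H_\tau)\ge e^{-2d}$.

The density of $g$ is at most $(2\pi s^2)^{-d/2}$, so
$$\mu(H_\tau)\ge e^{-2d}(2\pi s^2)^{d/2}/\omega_d\ge(cs\sqrt d)^d.\qquad∎$$

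## F. Upper bounding the angular volume: lemmas used in Section B

### F.1 Counting patterns: proof of Lemma 10

By (3) and (P2), the span of $\mathcal P$ has dimension at most $N/d=\kappa$. A vector in an $r$-dimensional subspace is determined by $r$ suitable coordinates. So a family of rank $r$ in which each coordinate takes at most two values has at most $2^r$ members (Odlyzko, 1988). This gives $|\mathcal P|\le2^\kappa$.

The local count follows the contraction argument of Karger (1993), which Khanna et al. (2024) extended to linear codes. Suppose the Hamming ball contains some $b^0\in\mathcal P$. Consider the vectors $(b-b^0)/(1-\rho)$ for all $b\in\mathcal P$ in the ball. They satisfy (3) and have entries in $\{0,\pm1\}$, with at most two values per coordinate. Each has at most $qd$ nonzero entries, where $q=\lceil2J/d\rceil$.

We claim that any subfamily of rank at most $r$, with $r\ge q$, has at most $2^q\binom rq$ members. For $r=q$ this is the preceding observation. Let $r>q$. By induction we may assume the rank is exactly $r$.

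By (P2), the support of the subfamily has at least $dr$ coordinates. One of them is therefore nonzero in at most a fraction $q/r$ of the members. The members that vanish at this coordinate have rank at most $r-1$. So the subfamily has size at most
$$\frac r{r-q}\,2^q\binom{r-1}q=2^q\binom rq,$$
which proves the claim. The ball thus contains at most $(2N)^q\le\exp(3\log^6N)\le e^{3d}$ members of $\mathcal P$. ∎

### F.2 Nearly empty slabs: proof of Lemma 11

The lemma is related to the theorem of Klartag and Regev (2011) on sampling a set by a random equator. Here we need an exceptional volume smaller than $e^{-Cd}$ for every $C$. We first find a nearly orthogonal configuration inside any set of large enough volume.

**Lemma 14.** *Let $Q\subset B$ satisfy $\mu(Q)\ge(2\theta)^d$, where $\theta\ge1/N$, and let $M\le N$. There are a unit vector $\hat u$ and points $w_1,\dots,w_M\in Q$ whose components $v_j$ orthogonal to $\hat u$ satisfy*
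$$\|v_j\|\ge\theta,\qquad|v_i^\top v_j|\le3\sqrt{\log N/d}\quad(i\ne j).$$

*Proof.* We maximize a Gaussian mass to obtain a sub-Gaussian measure, a device familiar from lattice Gaussians (Banaszczyk, 1993). The function
$$G(u)=\int_Qe^{-d\|w-u\|^2/2}\,d\mu(w)$$
is positive and continuous, and it tends to zero at infinity. Let $u$ maximize it. Let $\nu$ be the probability measure on $Q$ with density $e^{-d\|w-u\|^2/2}/G(u)$ with respect to $\mu$. Since $G(u)\ge G(0)\ge e^{-d/2}\mu(Q)$, this density is at most $e^{d/2}/\mu(Q)$. Maximality also gives, for every $h$,
$$\mathbb E_\nu\,e^{h^\top(w-u)}=e^{\|h\|^2/2d}\,\frac{G(u+h/d)}{G(u)}\le e^{\|h\|^2/2d}.\tag{6}$$

Choose a unit vector $\hat u$ with $u\in\mathbb R\hat u$, and draw $w_1,\dots,w_M$ independently from $\nu$. By (2),
$$\mathbb P(\|v_j\|<\theta)\le(d/\theta)(\sqrt e/2)^d\le N^2(0.83)^d.$$
For $i\ne j$ we have $v_i^\top v_j=(w_i-u)^\top v_j$ and $\|v_j\|\le1$. By (6), conditionally on $w_j$, the bound on this inner product fails with probability at most $2N^{-9/2}$. For large $N$ the failure probabilities sum to less than one. ∎

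*Proof of Lemma 11.* Choose $s_0\ge1$ so that a standard normal variable lies outside $[-s_0,s_0]$ with probability at most $\epsilon/8$. Put
$$\beta=\sqrt{(\log\kappa)/6},\qquad\theta=2s_0/\beta,\qquad M=\lceil\kappa^{5/6}\rceil.$$
We show that $Q=\{w\in B:n_w(t_0)<d\}$ has measure less than $(2\theta)^d$. Suppose otherwise, and take $\hat u,w_j,v_j$ from Lemma 14. Let $U$ be the set of points outside all the slabs $A_j=\{x:|w_j^\top x|\le t_0\}$.

**The set $U$ has small Gaussian measure.** Let $x\sim\gamma$, and condition on $\hat u^\top x=s$, where $|s|\le s_0$. The variables $\xi_j=v_j^\top x/\|v_j\|$ remain jointly Gaussian and standard normal. The event $x\in A_j$ says that $\xi_j$ lies in an interval of length at least $2t_0$ contained in $[-\beta,\beta]$. Its conditional probability $p_j$ satisfies
$$p_j\ge2t_0e^{-\beta^2/2}/\sqrt{2\pi}\ge\tfrac12\kappa^{-3/4}.$$

The correlations among the $\xi_j$ have absolute value at most $r_*=3\theta^{-2}\sqrt{\log N/d}$. We have $\theta^{-2}\le\beta^2\le\log N$ and $d\ge\log^6N$. So both $r_*$ and $r_*\beta^2$ are at most $3/\sqrt{\log N}$.

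For a standard normal pair with correlation $r$, the joint density at $(\xi,\xi')$ divided by the product of the marginal densities is
$$\frac1{\sqrt{1-r^2}}\exp\frac{2r\xi\xi'-r^2(\xi^2+\xi'^2)}{2(1-r^2)}\le\frac{\exp|r\xi\xi'|}{\sqrt{1-r^2}}.$$
Hence, for $i\ne j$, the conditional probability of $A_i\cap A_j$ is at most $(1+C/\sqrt{\log N})p_ip_j$. Chebyshev's inequality, applied to the number of slabs containing $x$, gives
$$\mathbb P(x\in U\mid\hat u^\top x=s)\le\frac1{\sum_jp_j}+\frac C{\sqrt{\log N}}\le2\kappa^{-1/12}+\frac C{\sqrt{\log N}}.$$
This is at most $\epsilon/8$ when $\kappa_0$ and $N$ are large. Therefore $\gamma(U)\le\epsilon/4$.

**The set $U$ contains too many inputs.** Each $A_j$ contains fewer than $d$ inputs indexed by $S$, so $U$ contains at least $\epsilon N-Md$ inputs. By (P4),
$$\epsilon N-Md\le\epsilon N/2+CMd\log(2\kappa).$$
Since $Md\le2N\kappa^{-1/6}$, this is false for large $\kappa_0$. ∎

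### F.3 Regular growth of slab counts: proof of Lemma 12

Here $\sqrt N<\kappa\le N$. Put $\theta=1/\log N$, and suppose the set in the lemma has measure greater than $(2\theta)^d$. We have $N^3d\,\theta^{d-1}<(2\theta)^d$. By (2), we can greedily choose $N^3$ points $w_j$ in the set, each of norm at least $\theta$ and at distance at least $\theta$ from the lines spanned by the earlier points.

Call $\{x:|w_j^\top x|\le t/2\}$ a *narrow* slab and $\{x:|w_j^\top x|\le Lt\}$ a *wide* slab. Let $\Phi(x)$ and $\Psi(x)$ be the fractions of narrow and wide slabs, respectively, that contain $x$. By the choice of the $w_j$,
$$\sum_{n\in S}\Phi(x_n)<d,\qquad\sum_{n\in S}\Psi(x_n)>J.\tag{7}$$
We show that these two inequalities are incompatible.

**Step 1: comparison under the Gaussian measure.** Let $\Delta=\Psi-2L\Phi$. It is the average over $j$ of $g(w_j^\top x)$, where
$$g(s)=\mathbf 1\{|s|\le Lt\}-2L\,\mathbf 1\{|s|\le t/2\}.$$
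We have $\int g=0$, $|g|\le2L$ and $\int|s\,g(s)|\,ds\le2L^2t^2$.

For $i\ne j$ and $x\sim\gamma$, the covariance matrix of $(w_i^\top x,w_j^\top x)$ has determinant at least $\theta^4$ and trace at most $2$. Its least eigenvalue is thus at least $\theta^4/2$, and the joint density $p$ satisfies $|\partial_1\partial_2p|\le C\theta^{-6}$. Since $\int g=0$,
$$\mathbb E\,g(w_i^\top x)g(w_j^\top x)=\iint g(s)g(s')\big[p(s,s')-p(s,0)-p(0,s')+p(0,0)\big]\,ds\,ds'.$$
The bracket is at most $C\theta^{-6}|ss'|$ in absolute value, so the expectation is at most $Ct^4\log^{10}N$. Adding the diagonal terms gives
$$\mathbb E\Delta^2\le4L^2N^{-3}+C\kappa^{-8/3}\log^{10}N\le\kappa^{-2}.$$
In particular,
$$N\,\mathbb E|\Delta|\le d.\tag{8}$$

**Step 2: transfer to the inputs.** We subsample the slabs, in the manner of the margin bound of Schapire et al. (1998). For $\phi\in\{1,2^{-1},\dots,2^{-L}\}$, let
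$$T_\phi=\{n:\ \phi\le\Psi(x_n)<2\phi,\ \ \Phi(x_n)\le\phi/(32L^2)\}.$$
Draw $M_1=2L/\phi$ wide slabs and $M_2=8LM_1$ narrow slabs, all independently and uniformly. Let $U$ be the set of points lying in at least $L$ of the drawn wide slabs, counted with multiplicity, and in none of the drawn narrow slabs.

Let $n\in T_\phi$. The number of drawn wide slabs containing $x_n$ is binomial with mean at least $2L$. By Chebyshev's inequality it is at least $L$ with probability at least $1/2$. Independently, $x_n$ avoids all drawn narrow slabs with probability at least $1-M_2\Phi(x_n)\ge1/2$. Thus $\mathbb P(x_n\in U)\ge1/4$.

Now fix any $x$. If $\Psi(x)\le4L\Phi(x)$, then $M_1\Psi(x)\le M_2\Phi(x)/2$, so
$$\mathbb P(x\in U)\le\frac{(M_1\Psi(x))^L}{L!}e^{-M_2\Phi(x)}\le2^{-L}\le\frac1N.$$
Otherwise $\Psi(x)\le2\Delta(x)$, and Markov's inequality gives
$$\mathbb P(x\in U)\le M_1\Psi(x)/L\le4|\Delta(x)|/\phi.$$
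Integrating over $x$ and using (8), we get $N\,\mathbb E\gamma(U)\le1+4d/\phi$.

Every realization of $U$ has order $M_1+M_2$. Averaging (P4) over the draws gives
$$|T_\phi|/4\le2+8d/\phi+C(M_1+M_2)\,d\log(2\kappa).$$
Therefore $\phi|T_\phi|\le Cd\log^3N$.

**Step 3: summation.** The indices with $\Psi(x_n)<2^{-L}$ contribute at most $1$ to the second sum in (7). Every other index either belongs to some $T_\phi$ or satisfies $\Psi(x_n)<64L^2\Phi(x_n)$. By (7),
$$J<1+64L^2d+\sum_\phi2\phi|T_\phi|\le Cd\log^4N.$$
For large $N$ this contradicts $J=d\log^5N$. ∎

## G. Lower bounding the angular volume: proof of Lemma 13

**A vector with a margin.** Let $T$ be separated. For $n\notin T$, let $p_n$ be the projection of $x_n$ onto the orthogonal complement of the span of $\mathbf X_T$. Following Bang (1951), choose signs $\sigma_n$ that maximize the norm of $v=\sum_{n\notin T}\sigma_np_n$. The inequality $\|v-2\sigma_np_n\|\le\|v\|$ gives
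$$\sigma_nv^\top x_n=\sigma_nv^\top p_n\ge\|p_n\|^2\ge d/4.$$
By (P1), $\|v\|\le3N$. So $u=v/(3N)$ lies in $B$ and is orthogonal to $\mathbf X_T$. For $n\notin T$ it satisfies $|u^\top x_n|\ge\tau$, where $\tau=1/(12\kappa)$.

**The two cells.** Partition $H_\tau$, up to a null set, according to the signs of $h^\top x_n$ for $n\in T$. Some part $H$ has $\mu(H)\ge2^{-d}\mu(H_\tau)$. The sets $u+H$ and $u-H$ lie in cells $\mathcal C^+$ and $\mathcal C^-$ whose signs agree outside $T$ and are opposite on $T$. By (1) and Lemma 9, both cells have angular volume at least $(2\kappa)^{-Cd}$.

For $h\in\mathbb R^d$, subtract the vectors that $h$ defines in $F(\mathcal C^+)$ and in $F(\mathcal C^-)$. The difference vanishes outside $T$. On $T$ its entries are $\pm(1-\rho)h^\top x_n$, with signs that do not depend on $h$. The columns of $\mathbf X_T$ are independent and $\rho\ne1$, so these differences fill $\mathbb R^T$.

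**Separation of the blocks.** Condition on the first row of $\mathbf X$, which determines the blocks. Deleting the first coordinate can only decrease the distance from $x_n$ to the span of a block $T$ with $n\notin T$. After this deletion, the squared distance is chi-square with $d-1-|T|\ge d/2-1$ degrees of freedom. It is below $d/4$ with probability at most $e^{-cd}$. A union bound over at most $N^2$ pairs $(T,n)$ completes the proof. ∎
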